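\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\ed}{\stackrel{\mathcal{D}}{=}}

\begin{document}

\begin{center}
{\LARGE\bf Domains of attraction for the sample dispersion\\[2mm]
with a random sample size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\noindent\textbf{Abstract:} Consider independent copies $X_1,X_2,\ldots$ of a positive non-degenerate random variable $X$, and a counting process $N(t)$, independent of them, such that $N(t)/t$ converges in distribution to some $\Lambda>0$. The sample dispersion $D_{N(t)}$ is the sample variance of $X_1,\ldots,X_{N(t)}$ divided by their sample mean. Its limit laws are known when $X$ is of Pareto-type or has a finite fourth moment. We solve the converse problem, with no assumption on the tail of $X$.

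If $\E\Lambda$ and $\E\Lambda^{-1}$ are finite, then $D_{N(t)}$ has a non-degenerate limit under some deterministic centering and scaling if and only if $X^2$ is attracted to a stable law. We list all the limits. Without centering, only $\E\Lambda<\infty$ is needed, and a non-degenerate limit exists exactly when $X$ is of Pareto-type with index in $(0,2)$.

\section{Introduction}

Let $X$ be a positive non-degenerate random variable with distribution function $F$, tail $\overline F:=1-F$ and moments $\mu_p:=\E X^p\le\infty$. For independent copies $X_1,X_2,\ldots$ of $X$, put:
\begin{equation*}
 S_n:=\sum_{i=1}^nX_i,\qquad Q_n:=\sum_{i=1}^nX_i^2,\qquad
 D_n:=\frac{Q_n}{S_n}-\frac{S_n}{n}
\end{equation*}
with $D_0:=0$. The \textit{sample dispersion} $D_n\ge0$ is the usual estimator of the risk measure $\mathrm D(X):=\mathbb VX/\E X$. In insurance the sample size is the number $N(t)$ of claims up to time $t$. We assume throughout that this counting process is independent of the $X_i$'s and \textit{$\mathcal D$-averages in time}:
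\begin{equation*}
 \frac{N(t)}t\cd\Lambda\quad\text{as}\quad t\to\infty,\qquad \P[0<\Lambda<\infty]=1.
\end{equation*}
We say that $D_{N(t)}$ \textit{has a limit law} if there are constants $c_t>0$ and $d_t$ and a finite non-degenerate random variable $Z$ such that:
\begin{equation}\label{H}
 \frac{D_{N(t)}-d_t}{c_t}\cd Z\quad\text{as}\quad t\to\infty.
\end{equation}
The same terminology is used for other statistics.

Ladoucette and Teugels~\cite{LT} studied the limits of $D_{N(t)}$ when $\mu_4<\infty$, and when $X$ is of \textit{Pareto-type} with index $\alpha\in(0,4)$, meaning that $\overline F$ is regularly varying with index $-\alpha$. For deterministic sample sizes, see Albrecher and Teugels~\cite{AT}, Albrecher et al.~\cite{ALT} and Omey~\cite{O}, who also determines when the vector $(X,X^2)$ lies in a bivariate domain of attraction. In these papers the behavior of the ratio is deduced from assumptions on the tail. We ask the opposite question: \textit{what does~\eqref{H} say about $F$?}

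Converse theorems are known for scale-free ratios with a deterministic sample size. They go back to Breiman~\cite{B}. The ratio $Q_n/S_n^2$ is treated by Fuchs et al.~\cite{FJT}, and Student's statistic by Gin\'e et al.~\cite{GGM} and Chistyakov and G\"otze~\cite{CG}. These results do not apply to $D_n$, which carries the unknown scale of the data, and we know of no published converse for it even when $N(t)=\lfloor t\rfloor$.

The random sample size adds a second difficulty. Averaging over $\Lambda$ is a multiplicative convolution, and Jacobsen et al.~\cite{JMRS} showed that such a convolution can turn an oscillating tail into a regularly varying one when a Mellin transform has zeros. One might therefore expect a non-vanishing condition on the Mellin transform of $\Lambda$.

No such condition is needed. Our main result, Theorem~\ref{main}, states that if $\E\Lambda<\infty$ and $\E\Lambda^{-1}<\infty$, then~\eqref{H} holds if and only if either $X$ is of Pareto-type with index $\alpha\in(0,4)$ or its truncated fourth moment is slowly varying. The second alternative includes the case $\alpha=4$, $\mu_4=\infty$, which was left open in~\cite{LT}. The new part is the necessity; we prove the sufficiency too, since it follows from the same lemmas.

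The conditions on $\Lambda$ hold for deterministic sample sizes and for renewal processes with finite mean. They also hold for mixed Poisson processes whose mixing law is lognormal, inverse Gaussian, or gamma with shape greater than $1$.

Section~\ref{prel} collects the tools. Section~\ref{char} contains two characterizations of stable processes, on which the proof rests. In Section~\ref{conv} we apply them to the subsequential limits of $D_n$. Passing to infinitely divisible subsequential limits is a classical device; see Kevei and Mason~\cite{KM} for its use with self-normalized sums. Section~\ref{appl} deals with the uncentered sample dispersion, its asymptotic normality, and the sample mean. Section~\ref{ccl} concludes.

\section{Preliminaries}\label{prel}

We write $m_p(x):=\E[X^p;X\le x]$ for the truncated moments, $\varepsilon_x$ for the unit mass at $x$, and $\overline\nu(x):=\nu((x,\infty))$ for the tail of a measure $\nu$. The letter $K$ denotes constants. A random variable is \textit{of the type of} $Z$ if it is distributed as $aZ+b$ with $a>0$. Whenever $\Lambda$ appears together with a limiting variable or process, the two are independent.

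We use Karamata's theorem, the convergence of types theorem, the convergence criterion for row sums of null arrays (Chapter~15 of Kallenberg~\cite{Ka}), and the following facts (Chapter~8 of Bingham et al.~\cite{BGT}).
\begin{itemize}
\item[(F1)] A non-degenerate limit of affinely normalized sums of i.i.d.\ variables is stable. A non-degenerate variable $Y$ that is bounded below is attracted to a stable law of index $\beta<2$ if and only if $\P[Y>y]$ is regularly varying with index $-\beta$. It is attracted to the normal law ($\beta=2$) if and only if $\E[Y^2;Y\le y]$ is slowly varying.
\item[(F2)] A non-degenerate limit of affinely normalized maxima of i.i.d.\ variables is an extreme value law. If its left endpoint is $0$, then its distribution function is $\exp(-cx^{-\alpha})$, $x>0$, for some $c,\alpha>0$.
\item[(F3)] The function $m_p$ is slowly varying if and only if $x^p\overline F(x)=o(m_p(x))$. In that case $\sum_{i\le n}X_i^p/(n\ell(n))\cp1$ for a slowly varying $\ell$.
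\end{itemize}

For $\beta\in(0,2)$, let $W_\beta$ be a stable variable whose L\'evy measure lives on $(0,\infty)$ and has tail $x^{-\beta}$. We take it strictly stable if $\beta\ne1$. Let $W_2$ be standard normal. The associated L\'evy processes satisfy:
\begin{equation}\label{scal}
 \frac{W_\beta(v)}v\ed v^{1/\beta-1}W_\beta\quad(\beta\ne1),\qquad
 \frac{W_1(v)}v\ed W_1+\log v.
\end{equation}
For $\alpha\in(0,1)$, put $R_\alpha:=\sum_j\Gamma_j^{-2/\alpha}\big/\sum_j\Gamma_j^{-1/\alpha}$, where the $\Gamma_j$ are the points of a unit rate Poisson process on $(0,\infty)$.

Part $(a)$ of the next lemma is the usual transfer principle (see Gnedenko and Korolev~\cite{GK}). Part $(b)$ prevents mass from escaping to infinity.

\begin{lemma}\label{transfer}
Let $\Theta_n$ be a real statistic of $X_1,\ldots,X_n$ and let $t_k\to\infty$. Suppose that there are constants $c_k^*>0$, $d_k^*$ and a process $R$ such that:
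\begin{equation*}
 \frac{\Theta_{n_k}-d_k^*}{c_k^*}\cd R(v)\ \text{ in }(-\infty,\infty]
 \quad\text{whenever}\quad \frac{n_k}{t_k}\to v\in(0,\infty).
\end{equation*}
\begin{itemize}
\item[$(a)$] For every $u>0$, $(\Theta_{N(ut_k)}-d_k^*)/c_k^*\cd R(u\Lambda)$.
\item[$(b)$] Suppose also that $\P[R(v)<\infty]=e^{-\kappa v}$ for some $\kappa\ge0$ and all $v$, and that $\Theta_{N(t)}$ has a limit law $Z$. Then $\kappa=0$, and every non-degenerate $R(u\Lambda)$ is of the type of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Condition on $N(ut_k)$, realize the convergence $N(ut_k)/t_k\to u\Lambda$ almost surely, and use dominated convergence.

$(b)$ Let $c_t,d_t$ be the normalizing constants that lead to $Z$. Suppose that $\kappa>0$, fix $u$, and put $p:=\E e^{-\kappa u\Lambda}\in(0,1)$. By $(a)$, for every $K$, the probability that $\Theta_{N(ut_k)}$ lies in an interval of length $Kc_k^*$ is at most $\max(p,1-p)+o(1)$, uniformly in the position of the interval. Since $(\Theta_{N(ut_k)}-d_{ut_k})/c_{ut_k}$ is tight, it follows that $c_{ut_k}/c_k^*\to\infty$.

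By $(a)$ again, some intervals of length $o(c_{ut_k})$ then have probability at least $p-o(1)$. Hence $Z$ has an atom of mass at least $p$. As $u\downarrow0$ we have $p\to1$, so $Z$ is degenerate, a contradiction. Thus $\kappa=0$, and the last claim is the convergence of types theorem.
\end{proof}

\section{Two Characterizations of Stable Processes}\label{char}

In both results of this section, a functional of a L\'evy process has the same type at all the random times $u\Lambda$. Both proofs start from $n$ independent copies of the functional at time $\Lambda/n$. The first takes their maximum and the second their sum.

Let $S(\cdot)$ be a subordinator with drift $\delta\ge0$ and L\'evy measure $\nu$. Let $Q(v)$ be the sum of the squares of its jumps up to time $v$, and define:
\begin{equation}\label{defC}
 C(v):=\frac{Q(v)}{S(v)},\qquad\text{with }0/0:=0.
\end{equation}
Since $C(v)$ does not exceed the largest jump, $C(u\Lambda)$ has left endpoint $0$. It is therefore non-degenerate unless $\nu=0$.

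\begin{prop}\label{P1}
Assume that $\E\Lambda<\infty$, that $\nu\ne0$, and that $C(u\Lambda)$ is of the type of a fixed $Z$ for all $u>0$. Then $\delta=0$ and $\overline\nu(x)=cx^{-\alpha}$ with $c>0$ and $\alpha\in(0,1)$. Moreover, $\P[Z>x]$ is regularly varying with index $-\alpha$.
\end{prop}

\begin{proof}
Let $x,y>0$. Consider the event that, up to time $v$, there is exactly one jump $J>x+y$ and that $S(v)-J\le y$. Its probability is $v\overline\nu(x+y)\P[S(v)\le y]$, and on it $C(v)\ge J^2/(J+y)\ge J-y>x$. In the other direction, $C(v)>x$ requires a jump larger than $x$. Hence:
\begin{equation}\label{sandwich}
 u\,\overline\nu(x+y)\,\E[\Lambda;S(u\Lambda)\le y]\le\P[C(u\Lambda)>x]\le u\,\overline\nu(x)\,\E\Lambda.
\end{equation}

Letting $u\downarrow0$ and then $y\downarrow0$ gives $n\P[C(\Lambda/n)>x]\to\overline\nu(x)\E\Lambda$. So the maximum of $n$ independent copies of $C(\Lambda/n)$ converges to the law on $[0,\infty)$ with distribution function $\exp(-\overline\nu(x)\E\Lambda)$, $x>0$. This law is non-degenerate and has left endpoint $0$. By hypothesis, the maximum is distributed as an affinely normalized maximum of $n$ copies of $Z$. Thus (F2) gives $\overline\nu(x)=cx^{-\alpha}$, and $\alpha<1$ because $S(\cdot)$ is a subordinator.

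Now let $x\to\infty$ and then $y\to\infty$ in~\eqref{sandwich}. We obtain:
\begin{equation}\label{tail}
 \P[C(u\Lambda)>x]\sim uc\,\E\Lambda\;x^{-\alpha}\quad\text{as}\quad x\to\infty,
\end{equation}
which proves the claim on $Z$. The variables $u^{-1/\alpha}C(u\Lambda)$ share their type, their left endpoint and their tail asymptotics, so they all have the same law. If $S^0(v)$ denotes the sum of the jumps up to time $v$, scaling gives:
\begin{equation*}
 u^{-1/\alpha}C(u\Lambda)\ed\frac{Q(\Lambda)}{S^0(\Lambda)+\delta u^{1-1/\alpha}\Lambda}.
\end{equation*}
For $\delta>0$ the right-hand side is almost surely strictly increasing in $u$, so its law depends on $u$. Therefore $\delta=0$.
\end{proof}

\begin{prop}\label{P2}
Let $L$ be a L\'evy process without negative jumps which is not a pure drift. Assume that $Z_u:=L(u\Lambda)/\Lambda$ is of the type of a fixed $Z$ for all $u>0$. Assume also that $\E\Lambda<\infty$, and that either $\E\Lambda^{-1}<\infty$ or $Z$ is bounded below. Then, up to a drift, $L$ is a positive multiple of $W_\beta(\cdot)$, where $\beta\in(0,2]$ is determined by $Z$. If $Z$ is bounded below, then $\beta<1$.
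\end{prop}

\begin{proof}
Let $\sigma^2$ and $\nu$ be the Gaussian coefficient and the L\'evy measure of $L$. Write $\E e^{-zL(v)}=e^{v\psi(z)}$ for $\operatorname{Re}z\ge0$. Then:
\begin{equation*}
 \varphi_u(\theta):=\E e^{-i\theta Z_u}=\E e^{uA(\theta)},\qquad A(\theta):=\Lambda\psi(i\theta/\Lambda).
\end{equation*}

\textit{Step 1: the averaged exponent is stable.} We always have $|\psi(i\theta)|\le K(1+\theta^2)$. If $Z$ is bounded below, so is $L(v)$ for some $v>0$. Then $\sigma=0$ and $\int_0^1x\,\nu(dx)<\infty$ (Theorem~24.7 of Sato~\cite{Sa}), whence $|\psi(i\theta)|\le K(1+|\theta|)$. Under either hypothesis, therefore, $\E|A(\theta)|<\infty$.

By Fubini's theorem, $\Psi:=\E A$ is the exponent of a non-degenerate infinitely divisible law. Its Gaussian coefficient is $\E[\sigma^2/\Lambda]$, and its L\'evy measure lives on $(0,\infty)$ and has tail $\E[\Lambda\overline\nu(\Lambda x)]$.

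Since $\operatorname{Re}A\le0$, dominated convergence gives $n(\varphi_{1/n}-1)\to\Psi$, and so $\varphi_{1/n}^n\to e^\Psi$. But $\varphi_{1/n}^n$ corresponds to an affinely normalized sum of $n$ copies of $Z$. By (F1), $\Psi$ is a stable exponent, and its index $\beta$ is determined by $Z$.

If $\beta=2$, then $\nu=0$, so $L$ is a Brownian motion with drift and $Z$ is not bounded below. From now on let $\beta<2$. Then $\sigma=0$ and, for some $c>0$:
\begin{equation}\label{mellin}
 \E[\Lambda\overline\nu(\Lambda x)]=cx^{-\beta},\quad x>0.
\end{equation}
The left-hand side is at least $\overline\nu(\lambda x)\E[\Lambda;\Lambda\le\lambda]$ for every $\lambda>0$. Hence:
\begin{equation}\label{upper}
 \overline\nu(x)\le Kx^{-\beta},\quad x>0.
\end{equation}
If $Z$ is bounded below, the integral of~\eqref{mellin} over $(0,1)$ equals $\E\int_0^\Lambda\overline\nu(x)\,dx<\infty$, so $\beta<1$. In particular, $\E\Lambda^{-1}<\infty$ whenever $\beta\ge1$.

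\textit{Step 2: the normalizing constants.} A change in the drift of $L$ only translates each $Z_u$. We may thus assume that $\psi(z)=zh(z)$, where:
\begin{equation}\label{defh}
 h(z)=\int_0^\infty\big(\chi(x)-e^{-zx}\big)\overline\nu(x)\,dx,\quad\operatorname{Re}z>0.
\end{equation}
Here $\chi=0$ if $\beta<1$, $\chi=\mathbf 1_{(0,1]}$ if $\beta=1$, and $\chi=1$ if $\beta>1$. For $\theta>0$, the L\'evy--Khintchine formula and~\eqref{upper} give $|\psi(i\theta)|\le K\theta^\beta$ if $\beta\neq1$, and $|\psi(i\theta)|\le K\theta(1+|\log\theta|)$ if $\beta=1$.

In the first case $|A(\theta)|\le K\theta^\beta\Lambda^{1-\beta}$, with $\E\Lambda^{1-\beta}<\infty$. In the second, $\E|A(\theta)|^2=O(\theta^2\log^2\theta)$ as $\theta\downarrow0$. Since $|e^w-1-w|\le2|w|\min(1,|w|)$ for $\operatorname{Re}w\le0$, both cases yield, for fixed $u$:
\begin{equation*}
 \log\varphi_u(\theta)=u\Psi(\theta)+o(\theta^\beta)\quad\text{as}\quad\theta\downarrow0.
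\end{equation*}
Writing $Z_u\ed a(u)Z_1+b(u)$, we deduce that:
\begin{equation}\label{compare}
 u\Psi(\theta)=\Psi(a(u)\theta)-i\theta b(u)+o(\theta^\beta).
\end{equation}

On the other hand, stability gives $u\Psi(\theta)=\Psi(u^{1/\beta}\theta)-i\theta b_0(u)$ for some $b_0(u)$. If $\beta=1$, then $b_0(u)=cu\log u$ by~\eqref{scal}. If $\beta\ne1$, then $b_0=0$, because the bound $|\Psi(\theta)|\le K\theta^\beta$ on $(0,\infty)$ excludes a linear term in $\Psi$.

The real parts in~\eqref{compare} show that $a(u)=u^{1/\beta}$. For $\beta\ge1$, the imaginary parts then show that $b=b_0$. For $\beta<1$, $L$ is a subordinator without drift, so each $Z_u$ has left endpoint $0$ and again $b=0=b_0$. Put $\overline Z_u:=Z_u/u$, and let $g(s):=c\log s$ if $\beta=1$ and $g:=0$ otherwise. We have shown that:
\begin{equation}\label{selfsim}
 \overline Z_{s^{-\beta}u}\ed s^{\beta-1}\,\overline Z_u-g(s),\quad s,u>0.
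\end{equation}

\textit{Step 3: removing the average.} Let $H$ be the closed first quadrant of the complex plane without the origin. The function $h(z)=\psi(z)/z$ is continuous on $H$ and holomorphic in its interior. For $p,q>0$:
\begin{equation*}
 \operatorname{Im}h(p+iq)=\int_0^\infty\sin(qx)\,e^{-px}\,\overline\nu(x)\,dx\ge0,
\end{equation*}
because $e^{-px}\overline\nu(x)$ is non-increasing. Hence, for $\tau>0$, the integrand in:
\begin{equation*}
 \Phi(\tau,z):=\E e^{i\tau h(z/\Lambda)},\quad z\in H,
\end{equation*}
has modulus at most $1$. So $\Phi(\tau,\cdot)$ is also continuous on $H$ and holomorphic in its interior.

Since $\E e^{-i\tau\overline Z_u}=\Phi(\tau,i\tau/u)$, relation~\eqref{selfsim} says that, for all $s,\tau>0$:
\begin{equation}\label{Phi}
 \Phi(\tau,sz)=e^{i\tau g(s)}\,\Phi(s^{\beta-1}\tau,z)
\end{equation}
whenever $z$ is on the positive imaginary axis. By Schwarz reflection and the identity theorem, applied to the difference of the two sides, \eqref{Phi} holds on all of $H$.

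Take $z=1$. As $h$ is real on $(0,\infty)$, both sides are now characteristic functions in $\tau$, and therefore:
\begin{equation*}
 h(s/\Lambda)\ed s^{\beta-1}h(1/\Lambda)+g(s),\quad s>0.
\end{equation*}
The function $h$ is continuous and strictly increasing on $(0,\infty)$. If $w$ is the smallest median of $1/\Lambda$, comparing smallest medians gives $h(sw)=s^{\beta-1}h(w)+g(s)$ for all $s>0$. By~\eqref{defh}, the Laplace transform $h'(s)$ of $x\overline\nu(x)$ is then a multiple of $s^{\beta-2}$. Thus $\overline\nu(x)$ is a multiple of $x^{-\beta}$.
\end{proof}

Step~3 cannot be skipped. Equation~\eqref{mellin} alone has oscillating solutions as soon as $\E\Lambda^{1-\beta+i\theta}=0$ for some real $\theta$; this is the phenomenon studied in~\cite{JMRS}. In fact, the proposition is false if jumps of both signs are allowed. Let $L$ be the symmetric pure jump process with L\'evy measure $\sum_{j\in\mathbb Z}2^{-j}(\varepsilon_{2^j}+\varepsilon_{-2^j})$, and let $\log_2\Lambda$ be uniform on $(0,1)$. Then $L(2v)\ed2L(v)$, so the law of $L(u\Lambda)/(u\Lambda)$ does not depend on $u$. Yet $L$ is not stable.

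\section{Convergence in Distribution for $D_{N(t)}$}\label{conv}

As no tail index is given in advance, we separate the cases by the behavior of the truncated mean $m_1$. One family needs its own treatment. Call $F$ \textit{exceptional} if $X$ takes exactly two values $x_1,x_2$ and $\mu_1=\sqrt{x_1x_2}$.

\paragraph{Case 1: $m_1$ is not slowly varying.}

The following construction applies to every $F$. For $t>1$, define $a_t$ by $t\,\E\min(1,X/a_t)=1$. Then $a_t$ is continuous and increases to infinity, and:
\begin{equation*}
 \Pi_t(dx):=t\min(1,x)\,\P[X/a_t\in dx]
\end{equation*}
is a continuous path in the compact space of probability measures on $[0,\infty]$. Each of its limit points as $t\to\infty$ has the form:
\begin{equation}\label{Pi}
 \delta\varepsilon_0+\min(1,x)\,\nu(dx)+\kappa\varepsilon_\infty,
\end{equation}
where $\delta$ and $\nu$ are the drift and the L\'evy measure of a subordinator. We define $C(v)$ by~\eqref{defC} up to an independent exponential time of rate $\kappa$, and set $C(v):=\infty$ afterwards.

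\begin{lemma}\label{L1}
For arbitrary $F$, let $t\to\infty$ along a sequence on which $\Pi_t$ tends to~\eqref{Pi}. If $n/t\to v\in(0,\infty)$, then $D_n/a_t\cd C(v)$ in $[0,\infty]$.
\end{lemma}

\begin{proof}
The points $X_i/a_t$, $i\le n$, converge on $(0,\infty]$ to a Poisson process with intensity $v(\nu+\kappa\varepsilon_\infty)$. Let $\epsilon\in(0,1)$ not be an atom of $\nu$. The mean of the sum of the points in $(0,\epsilon]$ tends to $v\delta+v\int_0^\epsilon x\,\nu(dx)$. The variance of this sum, and the mean of the sum of their squares, are at most $\epsilon n/t$. Letting $\epsilon\downarrow0$, we see that $(S_n/a_t,Q_n/a_t^2)$ converges in distribution in $[0,\infty]^2$. The limit is $(S(v),Q(v))$ if there is no point at infinity, and $(\infty,\infty)$ otherwise.

In the first event the term $S_n/(na_t)$ vanishes in the limit, and we use the continuity of $(s,q)\mapsto q/s$ on $\{s\ge0,\ 0\le q\le s^2\}$.

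For the second event, let $J$ be the number of observations above $a_t$ and let $S'$ be the sum of the others. Both $J$ and $S'/a_t$ are tight. When $S_n\ge2S'$, the Cauchy--Schwarz inequality gives $Q_n\ge S_n^2/(4J)$, and so $D_n\ge S_n\{1/(4J)-1/n\}$. Thus $D_n/a_t$ tends to infinity together with $S_n/a_t$.
\end{proof}

\begin{theo}\label{T1}
If $X$ is of Pareto-type with index $\alpha\in(0,1)$, then $D_{N(t)}/a_t$ converges in distribution to a positive multiple of $\Lambda^{1/\alpha}R_\alpha$. Conversely, assume that $\E\Lambda<\infty$, that $m_1$ is not slowly varying, and that $D_{N(t)}$ has a limit law. Then $X$ is of Pareto-type with index $\alpha\in(0,1)$.
\end{theo}

\begin{proof}
Let $\Pi^{(\alpha)}$ be the measure~\eqref{Pi} with $\delta=\kappa=0$ and $\overline\nu(x)=(1-\alpha)x^{-\alpha}$. In the direct part $\Pi_t\to\Pi^{(\alpha)}$ by Karamata's theorem, and Lemmas~\ref{L1} and~\ref{transfer}$(a)$ apply.

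For the converse, consider any limit point~\eqref{Pi}. By Lemmas~\ref{L1} and~\ref{transfer}$(b)$, $\kappa=0$. If $\nu=0$, the limit point is $\varepsilon_0$. Otherwise all the variables $C(u\Lambda)$ are of the type of $Z$. Proposition~\ref{P1} then shows that the limit point is $\Pi^{(\alpha)}$, where $\alpha$ is the tail index of $Z$.

There are thus at most two limit points. The set of limit points of a continuous path in a compact metric space is connected, so $\Pi_t$ converges.

If the limit were $\varepsilon_0$, we would have $t\overline F(a_t)\to0$ and $tm_1(a_t)/a_t\to1$. Then $x\overline F(x)=o(m_1(x))$, which is excluded by (F3). Hence the limit is $\Pi^{(\alpha)}$, and $t\overline F(a_tx)\to(1-\alpha)x^{-\alpha}$ for all $x>0$. So $\overline F$ is regularly varying with index $-\alpha$.
\end{proof}

\paragraph{Case 2: $m_1$ is slowly varying and $F$ is not exceptional.}

Here $D_n$ behaves like the sample mean of the variable:
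\begin{equation*}
 Y:=\begin{cases}X^2&\text{if }\mu_2=\infty,\\
 (X-\mu_1)^2-\mathrm D(X)\,X&\text{if }\mu_2<\infty.\end{cases}
\end{equation*}
We write $Y_i$ for the same function of $X_i$. When $\mu_2<\infty$, we have $\E Y=0$ and:
\begin{equation}\label{ident}
 D_n-\mathrm D(X)=\frac1{S_n}\left(\sum_{i=1}^nY_i-\frac{(S_n-n\mu_1)^2}n\right).
\end{equation}
In that situation $Y$ is degenerate exactly when $(X-\mu_1)^2/X=X+\mu_1^2/X-2\mu_1$ is constant, that is, when $F$ is exceptional.

Thus $Y$ is non-degenerate and bounded below, and either $\E Y=0$ or $\E Y^2=\infty$. Only these properties are used in the next construction. For large $t$, define $B_t$ by $t\,\E\min(1,Y^2/B_t^2)=1$, and put:
\begin{equation*}
 e_t:=\E[Y;Y\le B_t],\qquad L_{t,n}:=\frac1{B_t}\sum_{i=1}^n(Y_i-e_t),\qquad
 \Pi'_t(dx):=t\min(1,x^2)\,\P[Y/B_t\in dx].
\end{equation*}
The function $B_t$ is continuous and $B_t^2/t$ is bounded away from $0$. Moreover $te_t^2/B_t^2\to0$. Indeed, $e_t\to0$ if $\E Y=0$, while $e_t^2=o(\E[Y^2;Y\le B_t])$ by the Cauchy--Schwarz inequality if $\E Y^2=\infty$.

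Every sequence $t\to\infty$ has a subsequence on which $t\P[Y>B_t]$ converges and $\Pi'_t$ tends to a probability measure on $[0,\infty]$:
\begin{equation}\label{Pi2}
 \sigma^2\varepsilon_0+\min(1,x^2)\,\nu(dx)+\kappa\varepsilon_\infty.
\end{equation}
Along it, the criterion for null arrays gives:
\begin{equation}\label{array}
 L_{t,n}\cd L(v)\ \text{ in }(-\infty,\infty]\quad\text{whenever}\quad n/t\to v\in(0,\infty).
\end{equation}
Here $L$ is a L\'evy process with Gaussian coefficient $\sigma^2$ and L\'evy measure $\nu$, sent to $+\infty$ at an independent exponential time of rate $\kappa$. Its drift is determined by $\nu$ and the limit of $t\P[Y>B_t]$.

We now define the constants for $D_n$. If $\mu_2<\infty$, put $d_t^*:=\mathrm D(X)+e_t/\mu_1$ and $c_t^*:=B_t/(t\mu_1)$. If $\mu_2=\infty$, put $b=b_t:=\sqrt{B_t}$ and:
\begin{equation}\label{const}
 d_t^*:=\frac{m_2(b)}{m_1(b)}-m_1(b),\qquad c_t^*:=\frac{b^2}{t\,m_1(b)}.
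\end{equation}

\begin{lemma}\label{L2}
Assume that $m_1$ is slowly varying and that $F$ is not exceptional. Along any sequence on which~\eqref{array} holds, $(D_n-d_t^*)/c_t^*\cd L(v)/v$ whenever $n/t\to v\in(0,\infty)$.
\end{lemma}

\begin{proof}
Let first $\mu_2<\infty$ and put $\Delta:=S_n-n\mu_1=O_p(\sqrt t)$. By~\eqref{ident}:
\begin{equation*}
 D_n-d_t^*=\frac{B_tL_{t,n}-\Delta^2/n-e_t\Delta/\mu_1}{S_n}.
\end{equation*}
The last two terms of the numerator are $o_p(B_t)$, and $S_n/t\cp v\mu_1$. The claim follows.

Let now $\mu_2=\infty$, and abbreviate $m_p(b)$ to $m_p$. Note that $e_t=m_2$, $m_1^2\le m_2$ and $tm_4\le b^4$. We first show that:
\begin{equation}\label{small}
 m_2=o(bm_1),\qquad b=o(tm_1),\qquad m_2^3=o(m_1^2m_4).
\end{equation}
For $\epsilon\in(0,1)$ we have $m_2(x)\le\epsilon xm_1(x)+x\{m_1(x)-m_1(\epsilon x)\}$. Hence $m_2(x)=o(xm_1(x))$, which gives the first relation. The second follows from the first, from (F3), and from $1\le t\{m_2/b^2+\overline F(b)\}$. For the third, put $y:=m_2/m_1$, so that $\sqrt{m_2}\le y\le b$ and $y\to\infty$. For fixed $K$:
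\begin{equation*}
 m_2\le m_2(Ky)+\frac{m_4}{K^2y^2}\qquad\text{and}\qquad m_2(Ky)=o(y\,m_1(y))=o(m_2).
\end{equation*}
Thus $m_2^3\le2m_1^2m_4/K^2$ for large $t$, which proves~\eqref{small}.

Fix a real $x$ and put $w:=d_t^*+xc_t^*$, which is $o(b)$ by~\eqref{small}. The inequality $D_n\le w$ is equivalent to $G:=Q_n-S_n^2/n-wS_n\le0$. Write $S_n=S'+S''$ and $Q_n=Q'+Q''$, where single primes refer to the observations not exceeding $b$. With $\Delta:=S'-nm_1=O_p(\sqrt{tm_2})$, expansion gives:
\begin{equation*}
 G=(Q'-nm_2)-\frac{xnb^2}t-\left\{(2m_1+w)\Delta+\frac{\Delta^2}n\right\}
 +\left\{Q''-S''\left(w+\frac{2S'}n+\frac{S''}n\right)\right\}.
\end{equation*}

The first expression in braces is $o_p(b^2)$. Indeed, $|2m_1+w|\le2m_2/m_1+|x|c_t^*$, and~\eqref{small} yields:
\begin{equation*}
 \frac{m_2}{m_1}\sqrt{tm_2}=o(\sqrt{tm_4})=o(b^2),\qquad
 c_t^*\sqrt{tm_2}\le b^2\sqrt{\frac b{tm_1}}=o(b^2),\qquad m_2=o(b^2).
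\end{equation*}
The second is $(1+o_p(1))Q''$. Indeed, $S''\le Q''/b$ and $w+2S'/n=o_p(b)$, while $(S'')^2\le JQ''$, where the number $J$ of observations above $b$ is tight.

Finally, $(Q'-nm_2)/b^2$ is centered and has variance at most $n/t$. Consequently:
\begin{equation*}
 G/b^2=(1+o_p(1))L_{t,n}-xv+o_p(1).
\end{equation*}
So $\P[D_n\le w]\to\P[L(v)/v\le x]$ at every continuity point $x$.
\end{proof}

\begin{theo}\label{T2}
Assume that $m_1$ is slowly varying and that $F$ is not exceptional.
\begin{itemize}
\item[$(a)$] If $X^2$ is attracted to a stable law of index $\beta$, then $(D_{N(t)}-d_t^*)/c_t^*$ converges in distribution to a variable of the type of $W_\beta(\Lambda)/\Lambda$.
\item[$(b)$] Conversely, let $D_{N(t)}$ have a limit law $Z$. Assume that $\E\Lambda<\infty$, and that either $\E\Lambda^{-1}<\infty$ or $Z$ is bounded below. Then $X^2$ is attracted to a stable law, whose index is less than $1$ if $Z$ is bounded below.
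\end{itemize}
\end{theo}

\begin{proof}
The variable $Y$ is a monic quadratic polynomial in $X$. By (F1), it is attracted to a stable law of index $\beta$ if and only if $X^2$ is.

$(a)$ By Karamata's theorem, $\Pi'_t$ converges. The limit is $\varepsilon_0$ if $\beta=2$. Otherwise it has $\sigma=\kappa=0$ and $\overline\nu(x)=(1-\beta/2)x^{-\beta}$. Since it has no atom at $1$, $t\P[Y>B_t]$ converges too. Hence~\eqref{array} holds as $t\to\infty$, and Lemmas~\ref{L2} and~\ref{transfer}$(a)$ apply.

$(b)$ Take any limit point~\eqref{Pi2} and a corresponding process $L$. Lemmas~\ref{L2} and~\ref{transfer}$(b)$ give $\kappa=0$. As~\eqref{Pi2} has total mass $1$, $L$ is not a pure drift. So all the variables $L(u\Lambda)/(u\Lambda)$ are non-degenerate, and hence of the type of $Z$.

By Proposition~\ref{P2}, the limit point is the measure described in $(a)$, with an index $\beta$ that depends only on $Z$. Therefore $\Pi'_t$ converges, and~\eqref{array} holds as $t\to\infty$. Taking $t=n$ shows that $Y$ is attracted to a stable law of index $\beta$. The last claim is part of Proposition~\ref{P2}.
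\end{proof}

\paragraph{Case 3: $F$ is exceptional.}

Now $Y=0$. By~\eqref{ident}, the central limit theorem and Lemma~\ref{transfer}$(a)$:
\begin{equation}\label{exc}
 t\big(D_{N(t)}-\mathrm D(X)\big)\cd-\mathrm D(X)\,\frac{W_2^2}\Lambda\quad\text{as}\quad t\to\infty.
\end{equation}
A similar two-point exception occurs for the non-central $t$-statistic; see Bentkus et al.~\cite{BJSZ}.

\medskip

The three cases together give the classification.

\begin{theo}\label{main}
Let $X$ be positive and non-degenerate. Let $N(t)$ be independent of the $X_i$'s and $\mathcal D$-average in time to $\Lambda$, where $\E\Lambda<\infty$ and $\E\Lambda^{-1}<\infty$. The following statements are equivalent:
\begin{itemize}
\item[$(i)$] $D_{N(t)}$ has a limit law;
\item[$(ii)$] $X^2$ is attracted to a stable law;
\item[$(iii)$] $X$ is of Pareto-type with index $\alpha\in(0,4)$, or $m_4$ is slowly varying.
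\end{itemize}
The type of the limit is as follows:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Pareto-type, $\alpha\in(0,1)$ & $\Lambda^{1/\alpha}R_\alpha$\\
Pareto-type, $\alpha\in[1,4)$, $\alpha\ne2$ & $\Lambda^{2/\alpha-1}W_{\alpha/2}$\\
Pareto-type, $\alpha=2$ & $W_1+\log\Lambda$\\
$m_4$ slowly varying, $F$ not exceptional & $W_2/\sqrt\Lambda$\\
$F$ exceptional & $-W_2^2/\Lambda$\\
\hline
\end{tabular}
\end{center}
The moment conditions on $\Lambda$ are used only for $(i)\Rightarrow(ii)$.
\end{theo}

\begin{proof}
Statements $(ii)$ and $(iii)$ are equivalent by (F1). Statement $(i)$ implies them by Theorems~\ref{T1} and~\ref{T2}$(b)$, since an exceptional $F$ satisfies $(iii)$ trivially.

Under $(iii)$, $m_1$ is slowly varying unless $X$ is of Pareto-type with $\alpha<1$. So $(i)$ and the table follow from Theorem~\ref{T1}, Theorem~\ref{T2}$(a)$ with~\eqref{scal}, and~\eqref{exc}. No other limit is possible, by convergence of types.
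\end{proof}

The row $\alpha=2$ differs from the statement given in~\cite{LT} for $\alpha=2$, $\mu_2<\infty$, where the centering is $\mathrm D(X)$. That centering is not admissible at this boundary value. Indeed, $t\P[Y>B_t]\to1/2$, and Karamata's theorem gives:
\begin{equation*}
 \frac{\mathrm D(X)-d_t^*}{c_t^*}=\frac{t\,\E[Y;Y>B_t]}{B_t}\to\infty.
\end{equation*}

\section{Applications to Risk Measures}\label{appl}

\subsection{Sample Dispersion}

When $\mu_2=\infty$, the limits of $D_{N(t)}$ in~\cite{LT} involve no centering. They are non-degenerate for $\alpha<2$ and constant for $\alpha=2$. The converses of these results need less from the counting process than Theorem~\ref{main} does.

\begin{theo}\label{uncentered}
Let $X$ be positive and non-degenerate. Let $N(t)$ be independent of the $X_i$'s and $\mathcal D$-average in time to $\Lambda$.
\begin{itemize}
\item[$(a)$] Assume that $\E\Lambda<\infty$. Then $D_{N(t)}/c_t$ has a finite non-degenerate limit in distribution for some $c_t>0$ if and only if $X$ is of Pareto-type with index $\alpha\in(0,2)$.
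\item[$(b)$] For arbitrary $\Lambda$, we have $D_{N(t)}/c_t\cp1$ for some $c_t>0$ if and only if $m_2$ is slowly varying.
\end{itemize}
\end{theo}

\begin{proof}
If $\mu_2<\infty$, then $D_{N(t)}\cp\mathrm D(X)>0$. Both statements in $(a)$ are then false, and both statements in $(b)$ are true. So let $\mu_2=\infty$. By~\eqref{const}:
\begin{equation}\label{ratio}
 \frac{d_t^*}{c_t^*}=\frac{t\{m_2(b_t)-m_1(b_t)^2\}}{b_t^2}\ge0.
\end{equation}

$(a)$ A limit of $D_{N(t)}/c_t$ is bounded below, so the necessity follows from Theorems~\ref{T1} and~\ref{T2}$(b)$. For $\alpha<1$, the sufficiency is part of Theorem~\ref{T1}. For $\alpha\in[1,2)$, it follows from Theorem~\ref{T2}$(a)$, because~\eqref{ratio} has a finite limit by Karamata's theorem.

$(b)$ If $m_2$ is slowly varying, then $\mu_1<\infty$. By (F3), $D_n/\ell(n)\cp1/\mu_1$ for a slowly varying $\ell$ that tends to infinity. Lemma~\ref{transfer}$(a)$ gives the claim with $c_t=\ell(t)/\mu_1$.

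Conversely, let $D_{N(t)}/c_t\cp1$. Then, under any deterministic scaling, every subsequential limit of $D_{N(t)}$ is a constant in $[0,\infty]$. In Lemma~\ref{L1}, $C(\Lambda)$ is constant only if $\kappa=0$ and $\nu=0$. Hence $\Pi_t\to\varepsilon_0$, and $m_1$ is slowly varying, as in the proof of Theorem~\ref{T1}.

Lemma~\ref{L2} now applies, and none of the limits $L(\Lambda)/\Lambda$ is constant in $(-\infty,\infty]$. If~\eqref{ratio} were bounded along a sequence, $D_{N(t)}/c_t^*$ would have a non-constant subsequential limit. So~\eqref{ratio} tends to infinity. Since $t\overline F(b_t)\le1$ and $b_t$ is continuous, we get $x^2\overline F(x)=o(m_2(x))$. By (F3), $m_2$ is slowly varying.
\end{proof}

Theorem~\ref{main} also shows when a normal approximation is valid. Under its hypotheses, \eqref{H} holds with a normal $Z$ if and only if $m_4$ is slowly varying, $F$ is not exceptional, and $\Lambda$ is constant. Indeed, the limits in the first three rows of the table have infinite variance, by~\eqref{tail} for the first row, and the limit in the last row is bounded above. The characteristic function $\E e^{-\theta^2/(2\Lambda)}$ of $W_2/\sqrt\Lambda$ is normal only for constant $\Lambda$.

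\subsection{Sample Mean}

The same method gives a converse for the average claim size $S_{N(t)}/N(t)$, which we set equal to $0$ when $N(t)=0$.

\begin{theo}
Under the hypotheses of Theorem~\ref{main}, $S_{N(t)}/N(t)$ has a limit law if and only if $X$ is attracted to a stable law.
\end{theo}

\begin{proof}
Let $\gamma:=\mu_1$ if $\mu_1<\infty$ and $\gamma:=0$ otherwise. The construction leading to~\eqref{array} applies to $Y:=X-\gamma$, and:
\begin{equation*}
 \frac t{B_t}\left(\frac{S_n}n-\gamma-e_t\right)=\frac tn\,L_{t,n}.
\end{equation*}
Using this identity in place of Lemma~\ref{L2}, the proof of Theorem~\ref{T2} shows that a limit law exists if and only if $Y$ is attracted to a stable law.
\end{proof}

\section{Conclusion}\label{ccl}

When $\Lambda$ and $1/\Lambda$ are integrable, the sample dispersion of positive data has a limit law exactly when the squared observations are attracted to a stable law. The counting process then affects the shape of the limit but not its existence.

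We have not determined whether the two moment conditions on $\Lambda$ can be removed from the necessity part. They enter only through Propositions~\ref{P1} and~\ref{P2}. For instance, when $\Lambda$ is exponential, Theorem~\ref{uncentered} settles the problem without centering, but we have not proved the converse with arbitrary centering.

\end{document}
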